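\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\title{Multi-Task Low-Rank Kernel Learning at Near-Oracle Risk\\ for Arbitrary Designs Independent of the Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time procedure that learns a kernel on $M$ features from $T$ regression tasks, each observed at its own, arbitrary inputs. Suppose that the coefficient vectors of the tasks are independent of each other and of the inputs, that they share a second-moment matrix of rank $r$, and that the labels have bounded kurtosis. Given the noise variance $\sigma^2$, bounds on the rank and the kurtosis, and a bound $\Lambda$ on the signal-to-noise ratio, the procedure has total expected squared error at most
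\[
\sigma^2\big((1+\eps)\,rT+O(rM\log^2\!\Lambda/\eps^4)\big).
\]
No isometry, eigenvalue or uniform-sampling condition is needed. For fixed $\eps$ the bound is minimax optimal up to $O(\log^2\Lambda)$. It also holds for deterministic incoherent coefficients when the designs are exchangeable. As a consequence, a bounded $M\times T$ matrix of rank $r$, with one arbitrary factor and one random factor, can be completed at the fast rate $\tilde O(r(M+T)/N)$ from $N$ noisy entries drawn from \emph{any} distribution that does not depend on the random factor.
\end{abstract}

\section{Introduction}

We want to learn a low-rank kernel that predicts almost as well as the best such kernel, and to do so in polynomial time. \citet{machart} approach this goal by learning a metric on a set of Nystr\"om features. They minimize the value of kernel ridge regression plus a trace penalty, by stochastic rank-1 updates, and they ask for convergence rates and generalization bounds. Kernel features make this question hard. They are nearly collinear, and a few inputs reveal only a small, distorted part of the feature space. The usual analyses of trace penalties then give only slow rates, because their fast rates require the design to act almost isometrically. The same obstacle arises in matrix completion with non-uniform sampling.

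We remove this obstacle when the kernel is learned from many tasks whose targets are independent of their inputs. We allow every positive semi-definite metric, and we solve the convex problem of \citet{machart} repeatedly, on fresh tasks, changing the penalty each time. Reweighting of this kind is a known heuristic \citep{fazel,wipf,xin}. What we add is a version with a risk guarantee that holds for all designs. For random coefficients with a common second moment and bounded kurtosis, its total risk is at most $1+\eps$ times that of the best kernel, plus a term that is linear in the number of features and polylogarithmic in the signal-to-noise ratio. A similar bound holds for deterministic incoherent coefficients and exchangeable designs. To our knowledge, these are the first polynomial-time fast rates for low-rank multi-task regression with unrestricted task-specific designs. The results are uninformative for a single task, the case treated by \citet{machart}.

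Section~\ref{sec:model} sets up the kernels and the statistical assumptions. Section~\ref{sec:solve} gives the algorithm and proves the risk bound. Section~\ref{sec:analysis} treats optimality, prediction at new inputs, matrix completion, rank and cost. Section~\ref{sec:compare} relates the results to earlier work.

\section{Proposed Model}
\label{sec:model}

\paragraph{Notation}
We write $\langle A,B\rangle=\tr(A^\top B)$, $\preceq$ for the positive semi-definite order and $A^+$ for the pseudo-inverse. Logarithms are natural. A \emph{metric} is a positive semi-definite $M\times M$ matrix.

\subsection{Metric-Parameterized Kernels}

Given a kernel $k$ on $\mathcal X$ and landmarks $z_1,\dots,z_M$, let
\[
\psi(x):=\Big(k(x,z_m)\big/\sqrt{k(z_m,z_m)}\Big)_{m\le M},\qquad k_W(x,x'):=\psi(x)^\top W\psi(x'),\quad W\succeq0 .
\]
Diagonal metrics give the conical combinations of rank-1 Nystr\"om kernels used by \citet{machart}. General metrics give the conical combinations of all rank-1 kernels in the span of the features. Nothing below depends on the form of $\psi$, which may be any map from $\mathcal X$ to $\R^M$.

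\subsection{Kernel Ridge Regression over Many Tasks}

Task $t\in\{1,\dots,T\}$ has $n_t$ inputs, whose feature vectors are the rows of its \emph{design} $C_t\in\R^{n_t\times M}$. Its labels are
\[
y_t=f_t+\xi_t,\qquad f_t=C_t\theta_t .
\]
The entries of the $\xi_t$ are i.i.d., centered and independent of everything else. Their variance is known, and we rescale it to $1$. With $A_t(W):=I+C_tWC_t^\top$, kernel ridge regression with kernel $k_W$ estimates $f_t$ by
\begin{equation}
\label{eq:krr}
\hat f_t(W):=\big(I-A_t(W)^{-1}\big)y_t .
\end{equation}
We consider two models. Each defines a metric $W^*$, a benchmark $D$ and a parameter $\rho$.

\paragraph{Model A: fixed designs, random coefficients.}
The $C_t$ are arbitrary deterministic matrices. The $\theta_t$ are independent, with $\E\,\theta_t\theta_t^\top=W^*$. The kurtosis is bounded: $\E(u^\top y_t)^4\le\kappa\,(\E(u^\top y_t)^2)^2$ for all $t$ and $u$. We set
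\[
d_t^*:=\tr\big(I-A_t(W^*)^{-1}\big),\qquad D:=\sum_td_t^*,\qquad \rho\ge\max\{1,\ \kappa\max_td_t^*\}.
\]
Here $\hat f_t(W^*)$ is the best linear estimator of $f_t$, and its risk is $d_t^*$. So $D$ is the total risk of the best kernel. For centered Gaussian data, $D$ is the Bayes risk and $\kappa=3$. If $W^*$ has rank at most $r\ge1$, then $D\le rT$ and $\rho=\kappa r$ is admissible.

\paragraph{Model B: fixed coefficients, exchangeable designs.}
The $\theta_t$ are deterministic and span a space of dimension $r\ge1$. The designs are a uniformly random permutation of an arbitrary fixed list. After conditioning on the list, this covers i.i.d.\ designs of any law. We set
\[
W^*:=\frac1T\sum_t\theta_t\theta_t^\top,\qquad D:=rT,\qquad\rho\ge2\max_t\theta_t^\top(W^*)^+\theta_t .
\]
The maximum equals $r$ times the coherence of the row space of $[\theta_1\cdots\theta_T]$. We call the coefficients incoherent when it is $O(r)$.

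\medskip
In both models the learner is given $\rho$ and a number
\[
\Lambda\ge\max\Big\{3,\ \rho,\ \sum_t\tr(C_tW^*C_t^\top)\Big\},\qquad L:=\log\Lambda .
\]

\subsection{A Sequence of Convex Problems}

For one task and diagonal $W$, the objective of \citet{machart} with unit ridge parameter is $y^\top A(W)^{-1}y+\nu\tr W$. Summing the first term over tasks and allowing all metrics gives multi-task feature learning \citep{argyriou}. We use this objective to improve a current metric $V$:
\begin{equation}
\label{eq:convex}
\min_{B\succeq0}\ \gamma\,\E\,y^\top A(V+B)^{-1}y+\nu\langle Q,B\rangle,\qquad Q:=\E\,C^\top A(V)^{-1}C .
\end{equation}
The expectations are over a task that has not been used yet, and $\gamma\le1$ is raised gradually to $1$.

For such a task, the second moment of $\theta$ does not depend on $C$. In Model A this gives
\[
\langle Q,W^*\rangle=\E\,f^\top A(V)^{-1}f .
\]
The left side is the price of the true metric in \eqref{eq:convex}. The right side is the part of the current loss that is due to the signal. So progress on one convex problem makes the true metric cheaper in the next. This identity takes the place of an isometry condition.

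\section{Solving the Problem}
\label{sec:solve}

\subsection{A Stochastic Descent with Rank-1 Updates}

Fix $0<\eps\le1/20$ and set
\begin{gather*}
\alpha:=1+\eps,\qquad\nu:=\alpha^4,\qquad J_0:=\lceil L/\log\alpha\rceil,\qquad J:=J_0+\lceil J_0/\eps\rceil,\\
b:=\lfloor T/(2J)\rfloor,\qquad\eta:=L/(\eps b),\qquad\delta:=4\rho\eta .
\end{gather*}
Throughout this subsection we assume
\begin{equation}
\label{eq:T}
T\ge\max\{2J,\ 16\rho L\}.
\end{equation}
Since $\log\alpha\ge\eps/\alpha$ and $L/\eps\ge20$, we have $J_0\le1.1L/\eps$ and $J\le1.2L/\eps^2$. Also $b\ge T/(4J)$, so
\begin{equation}
\label{eq:delta}
4/T\le\delta\le20\rho L^2/(\eps^3T).
\end{equation}

Algorithm~\ref{alg} runs for $J$ epochs. Each epoch shrinks the metric and then takes $b$ stochastic steps on \eqref{eq:convex}, in coordinates that whiten $Q$. The steps are unnormalized matrix exponentiated gradient updates \citep{kivinen,tsuda} with clipped gradients. No task's labels are read twice, and at least $T/2$ tasks are never read.

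\begin{algorithm}[h]
\caption{Reweighted stochastic kernel learning}
\label{alg}
\begin{algorithmic}
\STATE Put the tasks in uniformly random order. Set $W_0=0$.
\FOR{$j=0,\dots,J-1$}
\STATE $\gamma_j=\min\{1,\alpha^j/\Lambda\}$, \quad $V=W_j/\alpha$.
\STATE $Q=$ average of $C_t^\top A_t(V)^{-1}C_t$ over the unread tasks, \quad $P=(Q^+)^{1/2}$.
\FOR{$s=0,\dots,b-1$}
\STATE $\Delta_s=\delta\exp\big(\eta\sum_{i<s}(H_i-\nu I)\big)$, \quad $W_{j,s}=V+P(\delta I+\Delta_s)P$.
\STATE Read the next task $t$ and set
\[
g_s=\sqrt{\gamma_j}\,PC_t^\top A_t(W_{j,s})^{-1}y_t,\qquad H_s=\frac{g_sg_s^\top}{1+\eta\|g_s\|^2/\eps}.
\]
\ENDFOR
\STATE $W_{j+1}=W_{j,s}$, with $s$ uniform in $\{0,\dots,b-1\}$.
\ENDFOR
\STATE {\bf output:} $\hat W=W_j$, with $j$ uniform in $\{J_0,\dots,J-1\}$.
\end{algorithmic}
\end{algorithm}

The \emph{history} at a given step consists of the indices, designs, coefficients and noise of the tasks already read, together with the indices $s$ already drawn. The \emph{test task} is the last task in the random order, and we write its data without a subscript. We use the following fact throughout.

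\begin{quote}
Given the history, the next task and the test task have the same law. Their design is uniform among the unread designs. Their coefficient vector has second moment $W^*$ given the design (Model A), or is uniform among the unread coefficient vectors and independent of the design (Model B).
\end{quote}

For a metric $W$ determined by the history, write $A=A(W)$ and define the numbers
\begin{align*}
R(W)&:=\E\|\hat f(W)-f\|^2, & q(W)&:=\E\,f^\top A^{-1}f,\\
d(W)&:=\E\tr(I-A^{-1}), & \ell(W)&:=\E\log\det A ,
\end{align*}
where the expectations are over all the randomness. Let
\[
F(W):=q(W)-d(W)=\E\big[y^\top A^{-1}y-\|\xi\|^2\big].
\]
Note that $0\le d(W)\le\ell(W)$. The first proposition describes the effect of shrinking.

\begin{proposition}
\label{prop:shrink}
If $V=W/\alpha$, then
\[
q(V)\le\alpha q(W),\qquad \ell(V)\le\ell(W)-\tfrac\eps\alpha d(W),\qquad F(V)\le F(W)+\eps\big(q(W)-R(W)+d(W)\big).
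\]
\end{proposition}
\begin{proof}
Every eigenvalue $x\ge0$ of $CWC^\top$ satisfies
\[
\frac1{1+x/\alpha}\le\frac1{1+x}+\frac{\eps x}{(1+x)^2}\le\frac\alpha{1+x},\qquad
\log\Big(1+\frac x\alpha\Big)\le\log(1+x)-\frac\eps\alpha\,\frac x{1+x}.
\]
This gives the first two claims, and $F(V)\le F(W)+\eps\,\E\,y^\top(A^{-1}-A^{-2})y$. Now $R(W)=\E[f^\top A^{-2}f+\tr(I-A^{-1})^2]$ and $A^{-1}-A^{-2}=(I-A^{-1})-(I-A^{-1})^2$. Hence $\E\,y^\top(A^{-1}-A^{-2})y=q(W)-R(W)+d(W)$.
\end{proof}

The second is a regret bound, proved by the usual trace-exponential argument.

\begin{proposition}
\label{prop:regret}
In every epoch, every $Z\succeq0$ with $\tr Z\le\Lambda\delta$ satisfies
\[
\frac1b\sum_{s<b}\Big(\langle Z,H_s\rangle+\nu\tr\Delta_s-\alpha\,g_s^\top\Delta_sg_s\Big)\le(\nu+\eps)\tr Z+2\delta M .
\]
\end{proposition}
\begin{proof}
Define $\Delta_b$ by the same formula as the other $\Delta_s$. Since $0\preceq\eta H_s\preceq\eps I$, we have $\exp(\eta H_s)\preceq I+\alpha\eta H_s\preceq I+\alpha\eta g_sg_s^\top$. The Golden--Thompson inequality (Theorem~\ref{th:gt}, Appendix) gives
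\[
(1+\eta\nu)\tr\Delta_{s+1}\le e^{\eta\nu}\tr\Delta_{s+1}\le\tr\Delta_s+\alpha\eta\,g_s^\top\Delta_sg_s .
\]
Summing over $s$ and using $\tr\Delta_0=\delta M$,
\[
\tr\Delta_b+\eta\sum_{s<b}\big(\nu\tr\Delta_s-\alpha\,g_s^\top\Delta_sg_s\big)\le(1+\eta\nu)\delta M .
\]
Let $z=\tr Z$. From $z\log(x/z)\le x$ and $z\le\Lambda\delta$ we obtain
\[
\eta\sum_{s<b}\langle Z,H_s\rangle-\eta b\nu z=\langle Z,\log(\Delta_b/\delta)\rangle\le z\log(\tr\Delta_b/\delta)\le\tr\Delta_b+zL .
\]
Add the last two displays, divide by $\eta b=L/\eps$, and use $\eps/L+\nu/b\le2$.
\end{proof}

The third supplies a comparator $Z$. Its price is about $\eps\gamma_jq(V)$, while its gain grows faster than that when the signal is poorly explained.

\begin{proposition}
\label{prop:comp}
Fix an epoch $j$ and write $\gamma=\gamma_j$. There is a matrix $Z\succeq0$, determined by the history at the start of the epoch, such that
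\begin{equation}
\label{eq:price}
\tr Z\le\Lambda\delta,\qquad\E\tr Z\le\eps\gamma\,q(V)+2\eps/T,
\end{equation}
and such that, for all $s<b$ and $0\le c\le2$,
\begin{equation}
\label{eq:gain}
2c\,\eps\gamma\,q(W_{j,s})\le\E\langle Z,H_s\rangle+c^2\eps D/T+\delta\,\E\|g_s\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
We take $Z=\eps\gamma\,Q^{1/2}\tilde WQ^{1/2}$, with $\tilde W$ chosen as follows. At least $T/2$ tasks are unread, so $\langle Q,W^*\rangle\le2\Lambda/T$.

In Model A, let $\tilde W=W^*$. Then $\E\langle Q,\tilde W\rangle=q(V)$.

In Model B, let $W^\circ$ be the average of $\theta_t\theta_t^\top$ over the tasks unread at the start of the epoch. Then $W^\circ\preceq2W^*$ and $\E\langle Q,W^\circ\rangle=q(V)$. Let $\tilde W=W^\circ$ if $W^\circ\succeq W^*/2$, and $\tilde W=W^\circ+W^*$ otherwise. Whiten the matrices $\theta_t\theta_t^\top$ by $W^*$ on its range. They then have mean $I_r$ and norm at most $\rho/2$. By Theorem~\ref{th:chernoff} (Appendix), \eqref{eq:T} and $r\le\rho\le\Lambda$, the second case has probability at most $r\exp(-T/(8\rho))\le1/\Lambda$. Thus $\E\langle Q,\tilde W\rangle\le q(V)+2/T$.

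In both models $\tilde W\preceq3W^*$, so $\tr Z\le6\eps\Lambda/T\le\Lambda\delta$. This proves \eqref{eq:price}.

Now let $t$ be the task read at step $s$, and let $A=A_t(W_{j,s})$. The range of $C_t^\top$ lies in that of $Q$, so $Q^{1/2}PC_t^\top=C_t^\top$. Therefore
\[
v:=\gamma\,\tilde W^{1/2}C_t^\top A^{-1}y_t\qquad\text{satisfies}\qquad\eps\|v\|^2=g_s^\top Zg_s .
\]
We claim that there is a random vector $\zeta$ with
\begin{equation}
\label{eq:zeta}
\E\,\zeta^\top v=\gamma\,q(W_{j,s}),\qquad\E\|\zeta\|^2\le D/T,\qquad\E\|\zeta\|^2\|g_s\|^2\le\rho\,\E\|g_s\|^2 .
\end{equation}

In Model A, put $\Gamma=C_tW^*C_t^\top$ and $\zeta=(W^*)^{1/2}C_t^\top(I+\Gamma)^{-1}y_t$. Condition on the history and on $t$. Then $y_t$ has second moment $I+\Gamma$, so $\zeta^\top v$ has mean $\gamma\tr(\Gamma A^{-1})$ and $\|\zeta\|^2$ has mean $d_t^*$. Both $\zeta$ and $g_s$ are linear in $y_t$. Applying Cauchy--Schwarz and the kurtosis bound to each pair of coordinates shows that the mean of $\|\zeta\|^2\|g_s\|^2$ is at most $\kappa d_t^*$ times that of $\|g_s\|^2$. Since $t$ is marginally uniform, \eqref{eq:zeta} follows.

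In Model B, put $\zeta=(\tilde W^+)^{1/2}\theta_t$. We have $W^*/2\preceq\tilde W\preceq3W^*$, so $\tilde W^{1/2}\zeta=\theta_t$ and $\|\zeta\|^2\le\rho$. Moreover $\zeta^\top v=\gamma f_t^\top A^{-1}y_t$ and $\E\|\zeta\|^2=\E\tr(\tilde W^+W^\circ)\le r$. Again \eqref{eq:zeta} follows.

Finally, with $w=1+\eta\|g_s\|^2/\eps$,
\[
2c\eps\,\zeta^\top v\le\frac{\eps\|v\|^2}w+c^2\eps w\|\zeta\|^2=\langle Z,H_s\rangle+c^2\eps\|\zeta\|^2+c^2\eta\|\zeta\|^2\|g_s\|^2 .
\]
Take expectations and use $c^2\eta\rho\le\delta$.
\end{proof}

\begin{theorem}[Risk of the learned kernel]
\label{th:main}
In Model A or Model B, if $0<\eps\le1/20$ and \eqref{eq:T} holds, the output of Algorithm~\ref{alg} satisfies
\[
R(\hat W)+\eps\,d(\hat W)+\eps\,q(\hat W)\ \le\ \frac1T\left((1+16\eps)\,D+\frac{120\,\rho ML^2}{\eps^4}\right).
\]
\end{theorem}

\begin{proof}
Let $\Phi(W,\gamma):=\alpha^3\ell(W)+\alpha\gamma F(W)$. Since $F\ge-d\ge-\ell$, we have $\Phi\ge0$ for $0<\gamma\le1$. Fix an epoch $j$. Write $\gamma=\gamma_j$, and $R_j,d_j,q_j$ for the values of $R,d,q$ at $W_j$.

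\emph{Step 1: shrinking.} Proposition~\ref{prop:shrink} and $\alpha^2-\alpha\gamma\ge\alpha\eps$ give
\begin{equation}
\label{eq:s1}
\Phi(V,\gamma)\le\Phi(W_j,\gamma)+\alpha\eps\,(\gamma q_j-\gamma R_j-\eps d_j).
\end{equation}

\emph{Step 2: the stochastic updates.} Let $Q_s$ be the average of $C_t^\top A_t(V)^{-1}C_t$ over the tasks still unread just before step $s$. At most $b$ tasks have been removed since the epoch began, and at least $T/2$ remain. Hence $Q_s\preceq(1+2b/T)Q\preceq\alpha Q$. By concavity of $\log\det$,
\[
\ell(W_{j,s})\le\ell(V)+\E\langle PQ_sP,\delta I+\Delta_s\rangle\le\ell(V)+\alpha\,(\delta M+\E\tr\Delta_s).
\]
Convexity of $A\mapsto y^\top A^{-1}y$ gives $y^\top A_1^{-1}y\le y^\top A_0^{-1}y-y^\top A_1^{-1}(A_1-A_0)A_1^{-1}y$. Apply this to the task read at step $s$, with $A_0=A_t(V)$ and $A_1=A_t(W_{j,s})$:
\[
\gamma F(W_{j,s})\le\gamma F(V)-\E\,g_s^\top\Delta_sg_s-\delta\,\E\|g_s\|^2 .
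\]
All these expectations are finite, because $\Delta_s$ is bounded and $\delta\|g_s\|^2\le\|y_t\|^2$. Averaging over $s$, and using $\nu=\alpha^4$,
\[
\Phi(W_{j+1},\gamma)\le\Phi(V,\gamma)+\nu\delta M+\frac1b\sum_{s<b}\E\Big[\nu\tr\Delta_s-\alpha\,g_s^\top\Delta_sg_s-\delta\|g_s\|^2\Big].
\]
Apply Proposition~\ref{prop:regret} to the matrix $Z$ of Proposition~\ref{prop:comp}, and then use \eqref{eq:gain}. For any $0\le c\le2$, the last average is at most
\[
(\nu+\eps)\,\E\tr Z+2\delta M-2c\,\eps\gamma q_{j+1}+c^2\eps D/T .
\]
By \eqref{eq:price}, Proposition~\ref{prop:shrink} and \eqref{eq:delta}, $(\nu+\eps)\E\tr Z\le\alpha\eps(\nu+\eps)\gamma q_j+\delta M$. Put $\omega:=\alpha(1+\nu+2\eps)\le\alpha^3+\alpha^5$. Together with \eqref{eq:s1}, we obtain
\begin{multline}
\label{eq:s2}
\Phi(W_{j+1},\gamma)+2c\,\eps\gamma q_{j+1}\le\Phi(W_j,\gamma)+\omega\eps\gamma q_j\\
-\alpha\eps\,(\gamma R_j+\eps d_j+\eps\gamma q_j)+c^2\eps D/T+5\delta M .
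\end{multline}

\emph{Step 3: raising $\gamma$.} Let $\Psi_j:=\Phi(W_j,\gamma_j)+\omega\eps\gamma_jq_j\ge0$. If $j<J_0$, then $\gamma\le\gamma_{j+1}\le\alpha\gamma$ and $F\le q$ give
\[
\Psi_{j+1}\le\Phi(W_{j+1},\gamma)+\alpha(1+\omega)\,\eps\gamma q_{j+1},\qquad\alpha(1+\omega)\le4 .
\]
If $j\ge J_0$, then $\gamma_{j+1}=\gamma=1$, and the same bound holds with $\omega\le2\alpha^5$ in place of $\alpha(1+\omega)$. So we may use \eqref{eq:s2} with $c_j=2$ in the first case and $c_j=\alpha^5$ in the second:
\[
\Psi_{j+1}\le\Psi_j-\alpha\eps\,(\gamma_jR_j+\eps d_j+\eps\gamma_jq_j)+c_j^2\eps D/T+5\delta M .
\]

\emph{Step 4: summing.} We have $q_0\le\Lambda/T$ and $\gamma_0=1/\Lambda$, so $\Psi_0=(\alpha+\omega\eps)\gamma_0q_0\le2/T\le\delta M$. Let $J_1=J-J_0$, so that $J_0\le\eps J_1$ and $J\le\alpha J_1$. Sum over $j<J$, drop the nonnegative terms $\gamma_jR_j+\eps d_j+\eps\gamma_jq_j$ with $j<J_0$, and divide by $\alpha\eps J_1$:
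\[
\frac1{J_1}\sum_{j=J_0}^{J-1}(R_j+\eps d_j+\eps q_j)\le(\alpha^9+4\eps)\frac DT+\frac{6\delta M}\eps .
\]
The left side is the quantity to be bounded. Conclude with $\alpha^9\le1+12\eps$ and \eqref{eq:delta}.
\end{proof}

\subsection{The Complete Learning Procedure}

Theorem~\ref{th:main} concerns a task whose labels were not used to learn the kernel. To estimate every task, draw one random order and run Algorithm~\ref{alg} twice, once in that order and once in reverse. Estimate the last $\lceil T/2\rceil$ tasks by \eqref{eq:krr} with the first metric, and the other tasks with the second. If \eqref{eq:T} fails, use minimum-norm least squares on each task instead.

\begin{corollary}
\label{cor:all}
In Model A or Model B, for every $T\ge1$ and $0<\eps\le1/20$, these estimates satisfy
\[
\sum_{t=1}^T\E\|\hat f_t-f_t\|^2\le(1+16\eps)\,D+120\,\rho ML^2/\eps^4 .
\]
\end{corollary}
\begin{proof}
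Each position in the order is estimated by a run that does not read it. Such a position is exchangeable with the test task of that run, so its risk is $R(\hat W)$. If \eqref{eq:T} fails, least squares has total risk at most $MT\le M\max\{2J,16\rho L\}$, which is below the second term.
\end{proof}

In Model A, Corollary~\ref{cor:all} compares the procedure with the best kernel even if $W^*$ has full rank. Only its effective dimensions $d_t^*$ and the bound $\Lambda$ enter.

\section{Analysis}
\label{sec:analysis}

\subsection{Optimality}

For centered Gaussian data in Model A, no estimator has total risk below $D$. A term of order $rM$ is also necessary, by a standard argument.

\begin{proposition}
Let $r\le\min\{M,T\}$, $C_t=I_M$, and let the noise be Gaussian. For every estimator there is a metric $W^*$ of rank at most $r$, with $\tr W^*\le\pi^2rM$, such that the total risk under $\theta_t\sim\mathcal N(0,W^*)$ is at least $rM/4$.
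\end{proposition}
\begin{proof}
Write $[\theta_1\cdots\theta_T]=UG^\top$, where $G\in\R^{T\times r}$ is standard Gaussian and $W^*=UU^\top$. Draw the entries of $U$ independently from the density in Theorem~\ref{th:vt} (Appendix), and reveal $G$ to the estimator. Let $S=G^\top G$. That theorem, applied to each row of $U$, bounds the average risk from below by $M\,\E\tr(S(I+S)^{-1})$. By Cauchy--Schwarz,
\[
\E\tr\big(S(I+S)^{-1}\big)\ge\frac{(\E\tr S)^2}{\E\tr(S+S^2)}=\frac{rT}{T+r+2}\ge\frac r4 .\qedhere
\]
\end{proof}

So, for fixed $\eps$ and $\kappa$, and for $\Lambda\ge\pi^2rMT$, Corollary~\ref{cor:all} is minimax optimal over designs and rank-$r$ metrics up to a factor $O(L^2)$.

\subsection{New Inputs and Matrix Completion}

Let $(t_1,x_1),\dots,(t_N,x_N)$ be i.i.d.\ from a distribution $\mathcal P$ on $\{1,\dots,T\}\times\mathcal X$, independently of the coefficients and the noise. These pairs define the designs. Model A places no restriction on $\mathcal P$. Model B applies when the task index is uniform and independent of the input, whose law is arbitrary.

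\begin{corollary}
\label{cor:new}
Suppose that Model A holds given the designs, or that Model B holds given their unordered list, with deterministic $\rho$ and $\Lambda$ and with $D\le rT$. From the $N$ pairs and the first $N-1$ labels, one can predict $\theta_{t_N}^\top\psi(x_N)$ in polynomial time with an error $u_N$ such that
\[
\E\,\frac{u_N^2}{1+u_N^2}\le\frac{(1+16\eps)\,rT+120\,\rho ML^2/\eps^4}N .
\]
\end{corollary}
\begin{proof}
Consider the procedure of Corollary~\ref{cor:all} on all $N$ points. The metric that it applies to task $t_i$ does not depend on the labels of that task. Predict the $i$th point with this metric from the other labels of task $t_i$, and let $u_i$ be the error. This prediction does not use the $i$th label, and the $u_i$ are identically distributed.

Let $h_i$ be the diagonal entry of the smoothing matrix in \eqref{eq:krr} at the $i$th point, and let $\xi_{(i)}$ be the noise there. By the leave-one-out identity for ridge regression, the in-sample error at that point is $(1-h_i)u_i+h_i\xi_{(i)}$. The identity extends to minimum-norm least squares by letting the ridge tend to zero. Since $\xi_{(i)}$ is independent of $(h_i,u_i)$, the mean square of the in-sample error is
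\[
\E\big[(1-h_i)^2u_i^2+h_i^2\big]\ge\E\,\frac{u_i^2}{1+u_i^2},
\]
where we minimized over $h_i$. Sum over $i$ and apply Corollary~\ref{cor:all}.
\end{proof}

\begin{corollary}[Matrix completion]
\label{cor:mc}
Let $\Theta=UG^\top$, where $U\in\R^{M\times r}$ is any matrix with rows of norm at most $a$, and $G\in\R^{T\times r}$ has i.i.d.\ entries that are standard Gaussian or uniform signs. Let $\mathcal P$ be any distribution on the positions of $\Theta$. It may depend on $U$, but not on $G$. Observe $N-1$ entries at i.i.d.\ positions from $\mathcal P$, and let $(m,t)$ be a further independent position. Given $r$ and $a$, there are polynomial-time predictors with the following guarantees.
\begin{enumerate}[(a)]
\item If the observations are exact, then for any prescribed $\tau>0$,
\[
\Pr\big(|\hat\Theta_{mt}-\Theta_{mt}|>\tau\big)=O\left(\frac{rT+rM\log^2(3r+Na^2/\tau^2)}N\right).
\]
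\item If the observations carry independent centered Gaussian noise of known variance at most $a^2$, and all entries of $\Theta$ lie in $[-a,a]$ almost surely, then
\[
\E(\hat\Theta_{mt}-\Theta_{mt})^2=O\left(a^2\,\frac{rT+rM\log^2(3r+N)}N\right).
\]
\end{enumerate}
The probability and the expectation include the randomness of $G$. The matrix $\hat\Theta$ need not have low rank.
\end{corollary}
\begin{proof}
Treat the columns as tasks, and let $\psi(m)$ be the $m$th coordinate vector. Add Gaussian noise to bring the noise variance to $\tau^2$ in (a) and to $a^2$ in (b), and rescale. Linear combinations of independent signs and centered Gaussians have kurtosis at most $3$. So Model A holds with $\rho=3r$, and with $\Lambda$ equal to the argument of the logarithm. Apply Corollary~\ref{cor:new} with $\eps=1/20$. For (a), use $\mathbf 1\{|u|>1\}\le2u^2/(1+u^2)$. For (b), clip the prediction to $[-a,a]$ and use $\min\{u^2,4\}\le5u^2/(1+u^2)$.
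\end{proof}

The boundedness in (b) holds, for example, when $G$ is a sign matrix and the rows of $U$ have $\ell_1$-norm at most $a$. Neither part depends on the coherence or the condition number of $U$.

\subsection{Rank of the Learned Kernel}

The metric $\hat W$ may have full rank, but Theorem~\ref{th:main} bounds its effective dimension $d(\hat W)$. A Gaussian projection, in the manner of \citet{halko}, turns it into a single low-rank representation that serves most tasks.

\begin{proposition}
In the setting of Theorem~\ref{th:main}, let $p\ge4$ and $B=\hat W^{1/2}G$, where $G\in\R^{M\times p}$ is an independent standard Gaussian matrix. Let $\Pi$ be the projection onto the range of $CB$, and let $\mathcal E$ be the event that the test task satisfies $2\tr(I-A(\hat W)^{-1})\le p-3$. Then
\[
\Pr(\mathcal E^c)\le\frac{2d(\hat W)}{p-3},\qquad\E\big[\mathbf 1_{\mathcal E}\|\Pi y-f\|^2\big]\le p+q(\hat W).
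\]
\end{proposition}
\begin{proof}
The first claim is Markov's inequality. The noise contributes at most $p$ to the risk. It remains to show that $\E_G(I-\Pi)\preceq A(\hat W)^{-1}$ on $\mathcal E$.

Work in an eigenbasis of $C\hat WC^\top$, with eigenvalues $\lambda_i$. The rows of $CB$ are $\sqrt{\lambda_i}\,w_i^\top$, with independent standard Gaussian $w_i\in\R^p$. By sign symmetry, $\E_G(I-\Pi)$ is diagonal. Moreover,
\[
(I-\Pi)_{ii}=\min_v\Big\{(1-\sqrt{\lambda_i}\,w_i^\top v)^2+\sum_{l\ne i}\lambda_l(w_l^\top v)^2\Big\}.
\]
Let $h$ be the number of eigenvalues above $1$, and let $\tau$ be the sum of the others. On $\mathcal E$ we have $h+\tau\le p-3$. Let $w$ be the component of $w_i$ orthogonal to all $w_l$ with $l\ne i$ and $\lambda_l>1$. Then $\E\|w\|^{-2}\le1/(p-h-2)\le1/(\tau+1)$. Choosing $v=\frac{\sqrt{\lambda_i}}{1+\lambda_i}\,w/\|w\|^2$ gives
\[
\E_G(I-\Pi)_{ii}\le\frac1{(1+\lambda_i)^2}+\frac{\lambda_i}{(1+\lambda_i)^2}\,\frac\tau{\tau+1}\le\frac1{1+\lambda_i}.\qedhere
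\]
\end{proof}

Take $\eps=1/20$, and suppose that $D\le rT$, $\rho=O(r)$ and $T\ge ML^2$. Then $d(\hat W)+q(\hat W)=O(r)$. For any $0<\beta<1$, a representation of rank $p=O(r/\beta)$ therefore has risk $O(r/\beta)$ outside an event of probability at most $\beta$. That event can be recognized from the inputs of the task and $\hat W$.

\subsection{Runtime Complexity and Memory Usage}

Let $N=\sum_tn_t$. Since $C_t^\top A_t(W)^{-1}=(I+C_t^\top C_tW)^{-1}C_t^\top$, Algorithm~\ref{alg} uses a task only through $C_t^\top C_t$ and $C_t^\top y_t$. No Gram matrix is formed. We work in exact arithmetic and count an eigendecomposition as $O(M^3)$ operations. An epoch then costs $O(NM^2+TM^3)$ operations, and there are $O(L/\eps^2)$ epochs. If the random indices are drawn in advance, the algorithm stores $O(M^2+T)$ numbers besides the data.

\section{Comparison to Other Methods}
\label{sec:compare}

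\paragraph{Fast rates.}
When all tasks have the same design, reduced-rank regression is a singular value problem, and it attains a fast rate for any design \citep{bunea}. With different designs, the polynomial-time fast rates that we know of rest on restricted isometry or on well-conditioned sub-Gaussian inputs \citep{rohde,tripuraneni}. For matrix completion they require every entry to be sampled with probability bounded below \citep{negahban,klopp}. This includes the semi-random model \citep{cheng,kelner}. Our results drop these conditions. In exchange, they require the coefficients to be independent of the designs, in the sense of Model A or Model B.

\paragraph{Arbitrary distributions.}
Trace-norm multi-task learning has distribution-free bounds with square-root rates \citep{maurer}. For bounded matrices, the max-norm and the weighted trace norm give excess error $\tilde O(\sqrt{r(M+T)/N})$ under any sampling distribution \citep{srebro,foygel}, with no randomness in the matrix. With one random factor, Corollary~\ref{cor:mc}(b) squares this rate. In part (a), the sample size depends on the precision only through $\log^2(a/\tau)$. For worst-case matrices and sampling patterns, finding a low-rank completion is hard under complexity assumptions \citep{hardt}. Pairing a worst-case design with a random signal was proposed for sparse regression by \citet{chandrasekaran}, who build a preconditioner from the design alone.

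\paragraph{The algorithm.}
The potential $\Phi$ is a tempered Gaussian negative log-likelihood. Learning a kernel from many tasks through this likelihood goes back at least to \citet{yu}. Linearizing its log-determinant to get a reweighted convex problem is due to \citet{wipf} in the diagonal case, and is akin to the heuristic of \citet{fazel}. The closest method is that of \citet{xin}, who use the likelihood for rank minimization and report good behavior with ill-conditioned measurements. Our contribution is the finite-sample analysis, centered on Proposition~\ref{prop:comp}, and the stochastic procedure built around it.

\section{Conclusion}

From many tasks whose targets are independent of their inputs, a low-rank kernel can be learned in polynomial time at nearly the risk of the best kernel, whatever the designs. This holds for random coefficients with bounded kurtosis. A parallel bound, with benchmark $rT$, holds for incoherent deterministic coefficients and exchangeable designs. Each epoch solves a trace-penalized problem only roughly, and its progress lowers the price of the true kernel in the next epoch.

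We have not optimized the constants or tested the method numerically. We do not know whether the factor $\log^2\Lambda$ can be removed, what the right power of $\eps$ is, or whether Model B needs incoherence. Measurements that mix several tasks are also not covered, since the proof relies on reading one fresh task at a time.

\appendix
\section{Results Used in the Proofs}

\begin{theorem}[Golden--Thompson; see \citealp{bhatia}]
\label{th:gt}
For symmetric matrices $X$ and $Y$, $\tr\exp(X+Y)\le\tr(\exp X\exp Y)$.
\end{theorem}

\begin{theorem}[Matrix Chernoff bound without replacement; \citealp{tropp}, Theorem 2.2]
\label{th:chernoff}
Let a finite family of positive semi-definite $r\times r$ matrices have mean $I_r$ and operator norms at most $B$. If $S$ is the average of $n$ of them, drawn uniformly without replacement, then $\Pr(\lambda_{\min}(S)\le1/2)\le r\exp(-n/(8B))$.
\end{theorem}

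\begin{theorem}[A case of the van Trees inequality; see \citealp{gill}]
\label{th:vt}
Let $u\in\R^r$ have independent entries with density $\pi^{-1}\cos^2(x/2)$ on $[-\pi,\pi]$, whose Fisher information is $1$. Let $G$ be a fixed matrix, $S=G^\top G$, and $y=Gu+\xi$ with independent standard Gaussian $\xi$. Then every estimator $\hat f(y)$ satisfies $\E\|\hat f-Gu\|^2\ge\tr(S(I+S)^{-1})$.
\end{theorem}

\end{document}
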